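# A Training Barrier for Linearly Combined Sine Networks: An Iterated-Logarithm Lower Bound and Its Removal by Bias Winding

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent compression method represents $M$ images by $M$ points on the segment between two weight vectors. Its convergence guarantee treats three images and leaves an error floor. This work studies the cost of removing that floor for sine networks with $l\ge2$ hidden layers, Gaussian hidden weights, and zero initial output. On a fixed pixel grid, at every width up to $\exp(M^{4/3})$, there are images on which gradient descent stalls with high probability for $\exp(\Omega(M\log^{(l)}M))$ steps. Here $\log^{(l)}$ is the $l$-fold iterated logarithm. At very large widths, this exponent is tight up to a constant factor. The barrier is removed by adding random multiples of $2\pi$ to the biases of one weight vector, which changes neither stored network as a function. With a polynomially large output gain, gradient descent then fits any $M$ images of $K$ pixels to loss $\varepsilon$ in $O(MK\log(1/\varepsilon))$ steps, using $O(MK\log^2(MK))$ weights. The constants depend only on the depth and the initial bandwidth per pixel. Exact fitting of arbitrary images requires at least $MK$ weights.

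**Index Terms**—Implicit Neural Representation (INR), linear combination of weights, gradient descent, lower bounds, initialization.

## I. Introduction

Networked cameras produce large collections of images that must be stored and transmitted. An Implicit Neural Representation (INR) stores an image as the weights of a network that maps coordinates to intensities. Sine networks are well suited to this task [1] and have been used as codecs [2].

Sanjeet *et al.* [3] replace one network per image by linear combinations of a few weight sets. In their experiments, up to 128 images occupy equally spaced points between two sets. Their analysis takes three images, whose losses are assumed to be smooth and to satisfy the Polyak-Łojasiewicz (PL) condition. It bounds each error by a geometrically decaying term plus a constant. Since a sum of PL functions need not be PL [4], it is unclear whether this constant can be removed, and at what cost as $M$ grows.

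For a single network, convergence to zero error is usually proved through the tangent kernel [5]–[8]. The guarantees in [9], [10] use a nearly minimal number of weights, but they concern random inputs of growing dimension. The results in [11], [12] allow low-dimensional inputs, but they need a layer whose width is at least linear in the number of samples.

On the negative side, smooth kernels learn high frequencies slowly [13]. Their eigenvalues can be bounded by approximation theory [14], and the band-limited case is classical [15]. Nearly flat losses are also a known obstacle to gradient methods [16].

This work gives a lower bound and a construction for the two-set method, under the initialization in Assumption 1.

1. On suitable images, the error floor persists for a time superexponential in $M$. This holds for nonlinear training at small as well as large widths (Theorem 1).
2. At very large widths, the worst-case time is $\exp(\Theta(M\log^{(l)}M))$. Each hidden layer adds one iteration of the logarithm (Theorem 2).
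3. With a large output gain, *winding* the biases gives convergence to zero error at a polynomial rate, with a nearly minimal number of weights (Theorem 3).

Winding is related to the use of phases to superpose models [17] and to the enlarged bias ranges of FINER [18], which uses a different activation. Here the phases come from the weight interpolation itself, so the decoder is unchanged.

Section II describes the model and the proposed initialization. Section III contains the theorems and proofs. Section IV compares them with existing guarantees, and Section V concludes.

## II. Proposed Initialization Method

The method rests on one observation. Adding $2\pi\kappa$ to a bias, with $\kappa$ an integer, does not change a sine network. If this is done at one end of a segment, however, the network at position $t$ receives the phase $2\pi\kappa t$. Different images can therefore be given uncorrelated features without changing either endpoint.

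Let $\mathcal X\subset[-1,1]^2\cap D^{-1}\mathbb Z^2$ be a set of $K$ pixels. The network has $l\ge2$ hidden layers of even width $n$:

$$z^1=W^1x+b^1,\quad h^j=\frac{\sin z^j}{\sqrt n},\quad z^{j+1}=W^{j+1}h^j+b^{j+1},\quad f(x;w)=\langle a,h^l\rangle .$$

It has $P=(l-1)(n^2+n)+4n$ weights. Its output is $\alpha f$, where $\alpha\ge1$ is a fixed gain.

Put $m=M-1\ge1$. As in [3], the image $Y_i:\mathcal X\to[-1,1]$ is represented by $w(t_i)$, where

$$w(t)=(1-t)\theta_1+t\theta_2,\qquad t_i=i/m,\qquad 0\le i\le m.$$

There are $S=MK$ samples $s=(i,x)$. Write $\Theta=(\theta_1,\theta_2)$, $f_s=f(x;w(t_i))$, $\mathbf f=(f_s)_s$, and $\langle u,v\rangle_S=S^{-1}\sum_su_sv_s$. The loss and the gradient descent update are

$$\mathcal L(\Theta)=\tfrac12\|\alpha\mathbf f-Y\|_S^2,\qquad \Theta^{\tau+1}=\Theta^\tau-\eta\alpha^{-2}\nabla\mathcal L(\Theta^\tau).\tag{1}$$

All weights are trained.

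**Assumption 1 (Plain Initialization).** The sets $\theta_1,\theta_2$ are independent. Entries of $W^1$ are uniform on $[-\omega D,\omega D]$, so $\omega>0$ is the bandwidth per pixel. Entries of $W^2,\dots,W^l$ are $\mathcal N(0,2)$, and biases are uniform on $[-\pi,\pi]$. All entries are independent, except that neurons $q$ and $q+n/2$ of layer $l$ are identical twins. Their output weights are $+1$ and $-1$.

Twinning is a standard device [6] that gives $\mathbf f(\Theta^0)=0$.

The **wound initialization** adds $2\pi\kappa$ to every bias of $\theta_2$. The integers $\kappa$ are uniform on $\{0,\dots,m-1\}$ and independent, except that twins share theirs.

A wound neuron has bias $\phi_i=(1-t_i)b+t_ib'+2\pi\kappa i/m$ in image $i$. The average of $e^{\mathrm i(\phi_i\pm\phi_{i'})}$ over $\kappa$ vanishes unless $m$ divides $i\pm i'$. In that case, $\phi_i\pm\phi_{i'}$ equals $pb+p'b'$ modulo $2\pi$, with integers $p'=t_i\pm t_{i'}$ and $p=1\pm1-p'$. The average over $b,b'$ then vanishes unless $p=p'=0$. Hence, for real $Z,Z'$ independent of the biases,

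$$\begin{aligned}\mathbb E[\sin(Z+\phi_i)\sin(Z'+\phi_{i'})]&=\mathbb E[\cos(Z+\phi_i)\cos(Z'+\phi_{i'})]\\&=\tfrac12\mathbf 1_{i=i'}\,\mathbb E\cos(Z-Z').\end{aligned}\tag{2}$$

## III. Convergence Analysis

Let $J$ be the Jacobian of $\mathbf f$, and let $J^*$ be its adjoint for $\langle\cdot,\cdot\rangle_S$. The tangent kernel $\mathcal T$ is the Gram matrix of the vectors $\nabla f_s(\Theta^0)$, so $JJ^*=\mathcal T/S$ at $\Theta^0$. Let $\mathcal T_{\rm top}\preceq\mathcal T$ be the contribution of $W^l$ and $a$ in both sets. The positive constants $c,C$ may change from line to line.

The following standard facts are used. The symbol $\circ$ denotes entrywise products and powers.

- **Schur's theorem [19].** If $A,B\succeq0$, then $A\circ B\succeq\lambda_{\min}(A)\operatorname{diag}(B)$. In particular, entrywise products preserve the order on positive semidefinite matrices.
- **Matrix Chernoff bound [20].** Let $X_q$ be independent $S\times S$ matrices with $0\preceq X_q\preceq RI$ and $\mathbb E\sum X_q\succeq\mu I$. Then $\sum X_q\succeq\mu I/2$, except with probability at most $Se^{-\mu/(8R)}$.
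- **Gaussian operator norms.** With probability at least $1-2le^{-n}$, the matrices $W^2,\dots,W^l$ of both sets have norm at most $10\sqrt n$. Call this event $\mathcal E$.

Define $Q_{ss'}=(1-t_i)(1-t_{i'})+t_it_{i'}=\frac12+2(t_i-\frac12)(t_{i'}-\frac12)$. Schur's theorem gives

$$Q\circ A\succeq A/2\quad\text{for }A\succeq0.\tag{3}$$

With $\operatorname{sinc}u=(\sin u)/u$, a row of $W^1$ at position $t$ has characteristic function

$$\psi_t(y)=\prod_{\nu=1}^2\operatorname{sinc}((1-t)\omega Dy_\nu)\operatorname{sinc}(t\omega Dy_\nu).\tag{4}$$

The first lemma adapts the arguments of [6], [7]. Its constants depend only on $l$.

**Lemma 1 (From the Tangent Kernel to Convergence).** *There is $\eta_0>0$ such that the following hold on $\mathcal E$, for either initialization.*

1. *Within distance $\sqrt n$ of $\Theta^0$, each $f_s$ has gradient and Hessian of norm at most $C$.*
2. *Within distance $\sqrt n/2$ of $\Theta^0$, if $\mathcal L\le1/2$ and $\eta\le\eta_0$, then the update (1) does not increase the loss.*
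3. *If $\mathcal T_{\rm top}\succeq S\lambda I$, $\alpha\lambda\sqrt n\ge C$, and $\eta\le\eta_0$, then for every $Y$ the iterates converge and*
$$\mathcal L(\Theta^\tau)\le(1-\eta\lambda/4)^\tau\mathcal L(\Theta^0).\tag{5}$$

*Proof:* Dots denote derivatives along a unit direction in weight space. We have

$$\dot z^{j+1}=\dot W^{j+1}h^j+\dot b^{j+1}+W^{j+1}\dot h^j,\qquad \dot h^j=n^{-1/2}\cos z^j\circ\dot z^j,\tag{6}$$

$$\ddot z^{j+1}=2\dot W^{j+1}\dot h^j+W^{j+1}\ddot h^j,\qquad \ddot h^j=n^{-1/2}(\cos z^j\circ\ddot z^j-\sin z^j\circ\dot z^j\circ\dot z^j).$$

In the ball, $\|h^j\|\le1$ and $\|W^{j+1}\|,\|a\|\le C\sqrt n$. Induction gives $\|\dot z^j\|,\|\ddot z^j\|\le C$ and $\|\dot h^j\|,\|\ddot h^j\|\le C/\sqrt n$. This proves part 1.

Let $e=\alpha\mathbf f-Y$ and $\gamma=\|J^*e\|\le C$. The step has length $\eta\gamma/\alpha\le1/2$. By part 1, the new residual $e^+$ is within $C\eta^2\gamma^2$ of $e-\eta JJ^*e$. For small $\eta_0$, this gives part 2 in the form

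$$\|e^+\|_S^2\le\|e\|_S^2-2\eta\gamma^2+C\eta^2\gamma^2\le\|e\|_S^2-\eta\gamma^2.\tag{7}$$

For part 3, note that

$$\nabla_af=h^l,\qquad \nabla_{W^l}f=n^{-1/2}(a\circ\cos z^l)(h^{l-1})^\top.\tag{8}$$

The initial entries of $a$ are $\pm1$, so both gradients differ from their initial values by at most $C\|\Theta-\Theta^0\|/\sqrt n$. Also, $\lambda\le2$. Thus $\gamma\ge\frac12\sqrt\lambda\|e\|_S$ within distance $c\sqrt{\lambda n}\le\sqrt n/2$ of $\Theta^0$.

In this smaller ball, (7) gives the contraction in (5). It also gives

$$\eta\gamma/\alpha\le\frac4{\alpha\sqrt\lambda}\left(\|e\|_S-\|e^+\|_S\right).$$

The initial residual has norm at most one, so the total path length is at most $4/(\alpha\sqrt\lambda)\le c\sqrt{\lambda n}$. By induction, the iterates stay in the ball and converge. ∎

The lower bound applies to a wider class of methods.

**Assumption 2 (Descent Method).** For some $\eta>0$, the iterates satisfy $\mathcal L(\Theta^\tau)\le\mathcal L(\Theta^0)$ and

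$$\|\Theta^{\tau+1}-\Theta^\tau\|\le\eta\alpha^{-2}\max_{u\le\tau}\|\nabla\mathcal L(\Theta^u)\|.$$

This permits momentum and bounded preconditioning, provided the loss never exceeds its initial value.

Let $\Pi_k$ be the orthogonal projection of $\mathbb R^S$ onto the arrays that, at each pixel, are polynomials in $t_i$ of degree less than $k$.

**Theorem 1 (Stalling Under the Plain Initialization).** *Fix $l$, $\omega$, and the pixel grid. Put $\epsilon_k=e^{C_0k}(\log^{(l-1)}k)^{-k}$ for a suitable constant $C_0$. From the plain initialization, run (1) with $\eta\le\eta_0$, or any method satisfying Assumption 2.*

**• Worst-Case Images.** *Let $n\le\exp(k^{3/2})$ and $\alpha\ge1$. With probability tending to one as $k\to\infty$, uniformly in $M,n,\alpha$, every $Y$ with $\Pi_kY=0$ satisfies*

$$\mathcal L(\Theta^\tau)\ge\mathcal L(\Theta^0)-\epsilon_k\quad\text{for all }\tau\le\eta^{-1}e^{-2k}\epsilon_k^{-1/2}.\tag{9}$$

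*In particular, let $n\le\exp(M^{4/3})$ and $\eta\le e^M$. There are images, independent of the initialization, on which the loss stays above $\frac14-o(1)$ for $\exp(\frac14M\log^{(l)}M-O(M))$ steps, with probability $1-o(1)$.*

**• Arbitrary Images at Large Gain.** *Fix $A\ge1$, and let $n,\eta\le M^A$ and $\alpha\ge M^{6A}$. Put any $M$ images in uniformly random order, and let $\bar Y$ be their mean image. With probability $1-o(1)$ as $M\to\infty$,*

$$\mathcal L(\Theta^\tau)\ge\tfrac12\|Y-\bar Y\|_S^2-o(1)\quad\text{for all }\tau\le M^A.$$

*Proof:* The main step is to show that, for $n\le\exp(k^{3/2})$ and with probability $1-o(1)$,

$$\|(I-\Pi_k)J(\Theta)\|\le\epsilon_k\quad\text{whenever }\|\Theta-\Theta^0\|\le e^{-k}.\tag{10}$$

**Growth at Complex Positions:** At initialization, all activations are entire functions of $t$. For large $R$, let $\mathbb D_j$ be the disc $|t|\le2^{l-j}R$. Let $H_j$ and $Z_q^j$ be the maxima of $\|h^j\|$ and $|z_q^j|$ over $x\in\mathcal X$ and $t\in\mathbb D_j$. Then $Z_q^1\le CR$ and $H_1\le e^{CR}$.

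Condition on the first $j$ layers and put $B_j=CR(1+H_j)$. For fixed $x$ and $t\in\mathbb D_j$, the variable $z_q^{j+1}$ is the sum of a bias of modulus at most $B_j$ and a centered Gaussian term. The real and imaginary parts of that term have variance at most $B_j^2/2$. Therefore $\mathbb Ee^{u|z_q^{j+1}|}\le4e^{uB_j+u^2B_j^2}$ for $u\ge0$.

The function $e^{u|z_q^{j+1}|}$ is subharmonic in $t$. By the Poisson formula, its maximum on $\mathbb D_{j+1}$ is at most three times its mean on $\partial\mathbb D_j$. Summing over pixels gives

$$\mathbb Ee^{uZ_q^{j+1}}\le12Ke^{uB_j+u^2B_j^2}.\tag{11}$$

Since $H_{j+1}^2\le n^{-1}\sum_qe^{2Z_q^{j+1}}$, Markov's inequality gives $H_{j+1}\le e^{4B_j^2}$, except with probability at most $12Ke^{-R^2}$. By induction, $B_j\le\exp^{(j)}(C_1R)$ for all $j<l$, with probability $1-O(e^{-R^2})$. Here $\exp^{(j)}$ is the iterated exponential. Choose

$$R=C_1^{-1}\log^{(l-1)}(k^{0.1})\ge c\log^{(l-1)}k,$$

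so that $B_j\le k^{0.1}$. On this event, (11) with $u=k^{0.7}/2$ bounds the conditional probability of $Z_q^{j+1}>k^{0.9}$ by $12K\exp(k^{0.8}/2-k^{1.6}/4)$. There are at most $l\exp(k^{3/2})$ neurons. Hence, with probability $1-o(1)$, all preactivations have modulus at most $k^{0.9}$ on $|t|\le R$.

**Stability Under Perturbation:** Since $n$ may be bounded, $\mathcal E$ need not have probability $1-o(1)$. We use instead the event that the same matrices have norm at most $R\sqrt n$, which has probability $1-o(1)$ uniformly in $n$.

Let $\|\Theta-\Theta^0\|\le e^{-k}$ and $|t|\le R$. The segment from the initial value of $w(t)$ to its new value has length at most $3Re^{-k}$. Along it, $\|W^{j+1}\|,\|a\|\le CR^2\sqrt n$. As long as all preactivations have modulus at most $2k^{0.9}$, (6) gives $\|\dot z^j\|,|\dot f|\le e^{Ck^{0.9}}$. The preactivations therefore move by less than one, and by continuity the bounds hold on the whole segment.

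Thus each derivative of $f(x;w(t))$ along a unit direction in $\Theta$ is entire in $t$ and bounded by $e^k$ on $|t|\le R$. By Cauchy's estimate, its Taylor polynomial of degree $k-1$ has error at most $2e^kR^{-k}\le\epsilon_k$ on $[0,1]$. This proves (10).

On the same event, the recursions in Lemma 1 bound the gradient and Hessian of each $f_s$ by $R^C\le e^{k/10}$ in this ball. We need one further fact for (1) with $\eta\le\eta_0$, namely that its loss does not increase. This follows from Lemma 1 on $\mathcal E$. Consequently, **for (1) without Assumption 2, the failure probability in this theorem has the additional term $2le^{-n}$**, which is $o(1)$ whenever $n\to\infty$. No such term is needed under Assumption 2.

**Worst-Case Images:** Work in the ball of radius $e^{-k}/\alpha$. If $\Pi_kY=0$, then (10) gives $\|J^*Y\|\le\epsilon_k$. Integrating from $\Theta^0$ gives $|\langle\alpha\mathbf f,Y\rangle_S|\le\epsilon_k$. The identity

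$$\mathcal L(\Theta)-\mathcal L(\Theta^0)=\tfrac12\|\alpha\mathbf f\|_S^2-\langle\alpha\mathbf f,Y\rangle_S$$

now gives the loss bound in (9) throughout the ball.

At an iterate, the left side is nonpositive, so $\|\alpha\mathbf f\|_S^2\le2\epsilon_k$. Hence

$$\|\nabla\mathcal L\|=\alpha\|J^*(\alpha\mathbf f-Y)\|\le\alpha e^k\sqrt{\epsilon_k}.$$

Each step has length at most $\eta e^k\sqrt{\epsilon_k}/\alpha$. The iterates therefore stay in the ball for the time stated in (9).

For the example, take $k=\lfloor M/2\rfloor$. Let $y$ be a vertex of the polytope

$$\Big\{y\in[-1,1]^M:\ \sum_iy_it_i^p=0\ \text{ for }0\le p<k\Big\}.$$

At least $M-k$ of its entries are $\pm1$. For any picture $U:\mathcal X\to\{\pm1\}$, the images $Y_i=y_iU$ satisfy $\Pi_kY=0$ and $\mathcal L(\Theta^0)\ge1/4$.

**Arbitrary Images:** Take $k=\lceil3A\log M\rceil$. In the ball of radius $e^{-k}$, each step has length at most $\eta e^{k/10}/\alpha$. The first $M^A$ steps travel at most $CM^{2.3A}/\alpha\le e^{-k}$, so they stay in that ball. For large $k$ we have $\epsilon_k\le e^{-k}$, and (10) gives

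$$\|(I-\Pi_k)\alpha\mathbf f\|_S\le CM^{2.3A}\epsilon_k=o(1).$$

It follows that

$$2\mathcal L\ge\|Y-\bar Y\|_S^2-\|\Pi_k(Y-\bar Y)\|_S^2-o(1).$$

A random permutation of a centered vector $y\in\mathbb R^M$ has covariance $\frac{\|y\|^2}{M-1}(I-\mathbf 1\mathbf 1^\top/M)$. The subtracted squared norm thus has mean at most $(k-1)/(M-1)=o(1)$. Markov's inequality completes the proof. ∎

The next theorem shows that the iterated logarithm is the correct scale. Its proof uses the kernel recursion of [21] and the generation of harmonics by sine layers [22].

**Theorem 2 (Tightness at Large Width).** *Fix $l$, $\omega$, and the pixel grid, and let $\exp(M^{5/4})\le n\le\exp(M^{4/3})$. Under the plain initialization, with probability $1-o(1)$,*

$$\lambda_{\min}(\mathcal T)=\exp\big(-2M\log^{(l)}M+O(M)\big).$$

*On the same event, (5) holds with $\lambda=\exp(-2M\log^{(l)}M-CM)$ for all images, all $\alpha\ge1$, and all $\eta\le\eta_0$.*

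*Proof:* For $k=M-1$, the projection $I-\Pi_k$ is nonzero, so (10) gives $\lambda_{\min}(\mathcal T)\le S\epsilon_k^2$. This is the upper bound.

Let $G^j_{ss'}=\langle h_s^j,h_{s'}^j\rangle$. By (3) and (8), $\mathcal T_{\rm top}\succeq G^l/2$. In view of Lemma 1, it suffices to bound $G^l$ from below.

**The Limiting Kernel:** Put $\phi_s=(1-t_i)b+t_ib'$. For a matrix $G$, let $V=2Q\circ G$ and

$$\Phi(G)_{ss'}=e^{-(V_{ss}+V_{s's'})/2}\Big(\mathbb E[\cos\phi_s\cos\phi_{s'}]\sinh V_{ss'}+\mathbb E[\sin\phi_s\sin\phi_{s'}]\cosh V_{ss'}\Big).$$

The Gaussian characteristic function shows that $\Phi(G^j)$ is the mean of $G^{j+1}$ given the earlier layers. Set $\Sigma^1=\mathbb EG^1$ and $\Sigma^{j+1}=\Phi(\Sigma^j)$. On matrices with entries in $[-1,1]$, the map $\Phi$ is Lipschitz in the maximum-entry norm. Hoeffding's inequality therefore gives

$$\max_{s,s'}|G^l_{ss'}-\Sigma^l_{ss'}|\le Cn^{-1/3},\tag{12}$$

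except with probability at most $2lS^2e^{-n^{1/3}/4}$. The resulting operator-norm error $CSn^{-1/3}$ is negligible compared with the claimed eigenvalue.

**Passing Through One Layer:** Let $\mu_j(r)=\lambda_{\min}((\Sigma^j)^{\circ r})$, and let $p$ be odd. Keep only the term of degree $p$ in $\sinh$, and use $V\succeq\Sigma^j$. This gives

$$\Sigma^{j+1}\succeq A_j\circ(\Sigma^j)^{\circ p}/p!,$$

where $A_j\succeq0$ has diagonal entries at least $e^{-2}\mathbb E\cos^2\phi_s\ge c$. Schur's theorem yields

$$\mu_{j+1}(r)\ge(c/p!)^r\mu_j(pr).\tag{13}$$

Set $r_l=1$. For $j=l-1,\dots,1$, let $r_j=p_jr_{j+1}$, where $p_j$ is the least odd integer for which $r_j\ge M/\log^{(l-j)}M$. With $\log^{(0)}M=M$, induction gives, for large $M$,

$$r_j\le3M/\log^{(l-j)}M,\qquad p_j\le\log^{(l-j-1)}M.$$

Thus $r_{j+1}\log(p_j!)\le r_j\log p_j\le3M$. Repeated use of (13) gives $\mu_l(1)\ge e^{-CM}\mu_1(r)$, where $r=r_1\le M$.

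**The First Layer:** Restrict the expectation defining $\Sigma^1$ to $(b,b')\in[-1,1]^2$, and separately to the translate of this square by $(\pi/2,\pi/2)$. The second restriction turns sines into cosines. Adding the two bounds gives

$$2\pi^2\Sigma^1\succeq\Psi\circ\big(\operatorname{sinc}^2(t_i-t_{i'})\big)_{ss'}.\tag{14}$$

Here $\Psi\succeq0$ is the contribution of $W^1$, and its diagonal blocks are $(\psi_{t_i}(x-x'))_{x,x'}$. These blocks have unit diagonal. They are positive definite because $\psi_t$ is the Fourier transform of a density. By compactness of $[0,1]$, they are at least $cI$.

Let $\Lambda_{ii'}=\operatorname{sinc}^{2r}(t_i-t_{i'})$. Take the $r$th entrywise power of (14) and replace $\Lambda$ by $\lambda_{\min}(\Lambda)I$. Schur's theorem gives $\mu_1(r)\ge c^r\lambda_{\min}(\Lambda)$.

For $y\in\mathbb R^M$, put $p_y(\zeta)=\sum_iy_i\zeta^i$. Then $y^\top\Lambda y=\mathbb E|p_y(e^{\mathrm i\xi/m})|^2$, where $\xi$ is a sum of $2r$ independent uniform variables on $[-1,1]$. Its density is symmetric and unimodal, and $\Pr(r\le\xi\le2r)\ge16^{-r}$. The density is therefore at least $16^{-r}/r$ on $[0,r]$.

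For $u\in[0,r/M]$, interpolate $p_y$ at the nodes $\zeta_\nu=e^{\mathrm i(u+\nu r/M)/m}$, $0\le\nu\le m$. Each Lagrange denominator has modulus at least

$$\Big(\frac r{2Mm}\Big)^m\nu!\,(m-\nu)!\ge\Big(\frac r{4eM}\Big)^m.$$

The coefficients of each numerator have absolute sum at most $2^m$. Hence

$$\|y\|^2\le M(8eM/r)^{2m}\sum_\nu|p_y(\zeta_\nu)|^2.$$

Integrating over $u$ and using the density bound gives

$$\lambda_{\min}(\Lambda)\ge16^{-r}M^{-2}\Big(\frac r{8eM}\Big)^{2m}\ge e^{-CM}(\log^{(l-1)}M)^{-2M}.$$

This is the required bound. The condition $\alpha\lambda\sqrt n\ge C$ of Lemma 1 holds because $n\ge\exp(M^{5/4})$. ∎

**Theorem 3 (Convergence Under the Wound Initialization).** *There are $c,C>0$, depending only on $l$ and $\omega$, with the following property. For any $M\ge2$ and any pixel grid, let*

$$n\ge C\sqrt S\log S,\qquad \alpha\ge\max\{1,CS/\sqrt n\},\qquad \eta\le\eta_0.$$

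*With probability at least $1-S^{-10}$ over the wound initialization, simultaneously for all images, (1) converges to an exact representation and*

$$\mathcal L(\Theta^\tau)\le(1-c\eta/S)^\tau\mathcal L(\Theta^0).$$

*Proof:* By Lemma 1, it suffices to prove $\mathcal T_{\rm top}\succeq cI$. From (4), uniformly in $t\in[0,1]$ and for lattice vectors $y\in D^{-1}\mathbb Z^2$,

$$|\psi_t(y)|\le\rho<1\ \ (y\ne0),\qquad \sum_y\psi_t(y)^2\le C,\qquad \psi_t(y)\to0\ \ (|y|\to\infty).\tag{15}$$

The constants in (15) depend only on $\omega$.

**Inner Products of the Features:** Let $\epsilon=\delta S^{-1/4}$, with a small constant $\delta$. For the analysis only, add $\lceil1/\epsilon\rceil$ auxiliary pixels outside the image. Place them so far apart that $|\psi_t|\le\epsilon$ between an auxiliary pixel and any other pixel.

Put $v_i=2((1-t_i)^2+t_i^2)\in[1,2]$. By (2),

$$\mathbb EG^1_{ss'}=\tfrac12\mathbf 1_{i=i'}\psi_{t_i}(x-x'),\qquad \mathbb E[G^{j+1}_{ss'}\mid\text{layers}\le j]=\tfrac12\mathbf 1_{i=i'}e^{-v_i\|h_s^j-h_{s'}^j\|^2/2}.$$

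For each $i$, define $\chi_1(u)=u$ and $\chi_{j+1}=e^{-v_i(1-\chi_j)/2}$. These functions have nonnegative Taylor coefficients, with $\chi_j(1)=1$ and $1-\chi_j(0)\ge4^{1-j}$. Write $\chi=\chi_{l-1}$ and $h_s=h_s^{l-1}$.

There are at most $3S^2/\delta$ real and auxiliary samples, and $n\epsilon^2\ge C\delta^2\log S$. Hoeffding's inequality, a union bound, and induction over layers give

$$\langle h_s,h_{s'}\rangle=\tfrac12\mathbf 1_{i=i'}\chi(\psi_{t_i}(x-x'))+O(\epsilon)$$

for all pairs, except with probability $S^{-10}/3$. Condition on the first $l-1$ layers and on this event.

Let $\bar h_i$ be the mean feature of image $i$ over the auxiliary pixels, and put $g_s=h_s-\bar h_i$. For real samples,

$$\langle g_s,h_{s'}\rangle\ \text{ and }\ \langle g_s,g_{s'}\rangle\quad\text{both equal}\quad\mathbf 1_{i=i'}\beta_i(x-x')+O(\epsilon),\tag{16}$$

where $\beta_i(y)=\frac12(\chi(\psi_{t_i}(y))-\chi(0))$. The properties of $\chi$ give $c\le\beta_i(0)\le1/2$ and $|\beta_i(y)|\le\beta_i(0)|\psi_{t_i}(y)|$.

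**Covariance of the Last Layer:** Let $\Gamma_{ss'}=\mathbb E[\cos z_q^l(s)\cos z_q^l(s')]$. By (2), $\Gamma$ is block diagonal. Its $i$th block has entries

$$\tfrac12e^{-v_i\|g_s\|^2/2}\,e^{v_i\langle g_s,g_{s'}\rangle}\,e^{-v_i\|g_{s'}\|^2/2}.$$

Let $U_i$ be the Gram matrix of the $g_s$ in that block, and let $d$ be its least diagonal entry. For small $\delta$, (15) and (16) show that $d\ge c$. They also show that off-diagonal entries have modulus at most $\rho'd$, for a constant $\rho'<1$. The fourth powers in any row sum to at most $C(1+K\epsilon^4)\le C$.

Each off-diagonal absolute row sum of $U_i^{\circ p}$ is thus at most $C(\rho'd)^{p-4}$. This is at most $d^p/2$ for a large constant $p$. Diagonal dominance gives $U_i^{\circ p}\succeq cI$. Keeping this term of the exponential series, and using $\|g_s\|\le2$, yields $\Gamma\succeq cI$.

**Truncating the Feature Spectrum:** Let $H$ have columns $h_s$, over the real samples. The matrix $G=H^\top H$ may have eigenvalues too large for a direct Chernoff bound. Replace it by

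$$\widetilde G=H^\top(I+S^{-1/2}HH^\top)^{-1}H.$$

Then $0\preceq\widetilde G\preceq G$ and $\|\widetilde G\|\le\sqrt S$. By (15) and (16), $\|H^\top g_s\|^2\le C(1+S\epsilon^2)\le C\sqrt S$. The Cauchy-Schwarz inequality shows that the diagonal stays bounded below:

$$\widetilde G_{ss}\ge\frac{\langle g_s,h_s\rangle^2}{\|g_s\|^2+S^{-1/2}\|H^\top g_s\|^2}\ge c.$$

**Concentration:** Let $\Delta_q=\operatorname{diag}(\cos z_q^l(s))_s$. By (3), (8), and twinning,

$$\mathcal T_{\rm top}\succeq\frac1n\sum_{q\le n/2}\Delta_qG\Delta_q\succeq\frac1n\sum_{q\le n/2}\Delta_q\widetilde G\Delta_q.$$

The summands are conditionally independent, with norm at most $\sqrt S/n$. Their sum has mean $\frac12\Gamma\circ\widetilde G\succeq cI$, by Schur's theorem. The matrix Chernoff bound gives $\mathcal T_{\rm top}\succeq cI$, except with probability $Se^{-cn/\sqrt S}\le S^{-10}/3$. Finally, $\mathcal E$ fails with probability at most $S^{-10}/3$. ∎

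**Remark 1 (Interpretation of the Error Floor).** The stalling occurs even though each image alone is easy to train. Restricting (14), and (13) with $p=r=1$, to one image shows that every diagonal block of $\Sigma^l$ is at least $cI$. For $n\ge\log^4M$, (12) transfers this to $G^l$ with probability $1-o(1)$. By the estimates in Lemma 1, each single-image loss is then $c\alpha^2$-PL and $C\alpha^2$-smooth within distance $1/\alpha$ of its initial weights. The hypotheses used in [3] thus hold locally along the trajectory in (9), with a condition number independent of $M$.

**Remark 2 (Scope of the Lower Bound).** The proof of Theorem 1 uses only $t_i\in[0,1]$, so other convex combinations of two sets do not avoid the barrier. Finely tuned intensities are not essential either, by a classical pigeonhole argument (see [23]). For $k=\lfloor c\sqrt{M/\log M}\rfloor$, the moments $(\sum_ii^py_i)_{p<k}$ of vectors $y\in\{0,1\}^M$ take at most $2^{M/10}$ values. A Hamming ball of radius $M/4$ has at most $2^{0.82M}$ points, so two vectors with equal moments differ in more than $M/4$ places. Their difference gives images with values in $\{-1,0,1\}$ and initial loss at least $1/8$, to which (9) applies.

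**Remark 3 (Optimality of the Size).** If $2P<S$, the smooth map $\Theta\mapsto\alpha\mathbf f$ has an image of measure zero. Almost no collection of images can then be represented exactly. Theorem 3 uses $2P=O(S\log^2S)$, so its width is optimal up to a factor $O(\log S)$.

## IV. Comparison with Existing Guarantees

Table I compares the results with the closest earlier guarantees.

**Table I.** Guarantees for $S$ samples.

| Result | Setting | Size | Conclusion |
|---|---|---|---|
| [3] | Three images, PL assumed | Not specified | Geometric decay to an error floor |
| [9], [10] | One network, random inputs of growing dimension | $\widetilde O(S)$ weights | Kernel lower bound, interpolation |
| [11], [12] | One network, low dimension allowed | Width at least linear in $S$ | Convergence or kernel lower bound |
| Theorem 1 | Plain, fixed grid, worst-case images, descent method | $n\le\exp(M^{4/3})$ | $\exp(\Omega(M\log^{(l)}M))$ steps needed |
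| Theorem 2 | Plain, fixed grid, all images | $\exp(M^{5/4})\le n\le\exp(M^{4/3})$ | $\exp(O(M\log^{(l)}M))\log(1/\varepsilon)$ steps suffice |
| Theorem 3 | Wound, any grid, all images, $\alpha\sqrt n\ge CS$ | $O(S\log^2S)$ weights | $O(S\log(1/\varepsilon))$ steps suffice |

Theorems 1 and 3 can be applied with the same images, width, gain, and step size, and with the same two initial networks as functions. The gap between them is therefore due to winding alone.

The results have several limits. The model is grayscale, and Assumption 1 differs from the initialization of [1] in its Gaussian hidden weights, bias range, and twinned output layer. At the smallest width, Theorem 3 uses a gain of order $S^{3/4}$ up to logarithms, which places training in the lazy regime [6]. With unit gain, it requires $n\ge CS^2$. Theorems 1 and 2 are asymptotic and make no numerical prediction for the experiments in [3]. No experiments or rate-distortion gains are claimed here.

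## V. Conclusion and Future Work

This work studied the error floor of the two-set linear combination method for sine networks. From the plain initialization, the floor can persist for $\exp(\Omega(M\log^{(l)}M))$ steps, and this scale is attained at very large widths. With wound biases and a sufficiently large gain, gradient descent removes the floor at a polynomial rate, using a nearly minimal number of weights. Open directions include obtaining that size at unit gain, matching the lower bound at moderate widths, and measuring the effect of winding when there are fewer weights than pixels.
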